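\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\Pref}{\mathbf{P}}
\newcommand{\RV}{\mathit{RV}}

\title{Pareto-Dominated Alternatives in the River Method:\\ A Proof by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\"oring, Brill, and Heitzig showed that the \emph{River} voting method is
\emph{independent of Pareto-dominated alternatives}, provided that the profile is
uniquely weighted or the tiebreaker is Pareto-consistent. We give a simpler proof.
Under suitable weights, the River diagram is the unique heaviest forest in the margin
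graph, and contracting one of its edges gives the theorem through a single inequality.
The same inequality yields their stronger result on quasi-Pareto-dominated alternatives,
for uniquely weighted profiles or quasi-Pareto-consistent tiebreaking.
\end{abstract}

\section{Introduction}

When voters rank three or more alternatives, their pairwise majorities may form cycles,
and a voting method has to overrule some of them. Several methods use the sizes of the
majorities to decide which. Among them are \emph{Ranked Pairs}~\cite{tideman},
\emph{Beat Path}~\cite{schulze}, \emph{Split Cycle}~\cite{splitcycle}, and
\emph{Stable Voting}~\cite{stable}. Heitzig's \emph{River} method~\cite{heitzig}
assembles a tree of majority defeats, taking the strongest first, and elects its root.

One would like the outcome not to depend on an alternative that all voters consider
worse than one and the same competitor. This requirement is \emph{independence of
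Pareto-dominated alternatives} (IPDA), which goes back to Fishburn~\cite{fishburn}.
D\"oring, Brill, and Heitzig~\cite{river,riverAAAI} found that the first four methods
above fail it. Their main theorem is that River satisfies it on uniquely weighted
profiles, and on all profiles if the tiebreaker is Pareto-consistent
\cite[Theorems~4.6 and~4.8]{river}.\footnote{Theorem numbers and comparisons of proofs
refer to the arXiv version~\cite{river}.} Under analogous assumptions, they extend the
theorem to quasi-Pareto-dominated alternatives \cite[Theorem~4.10]{river}.

Their proof, the only one we know of, follows the execution of River in three steps.
First, the dominated alternative $x$ receives an edge from a dominating alternative $y$.
Second, no edge $(x,z)$ is added. This is shown by contradiction, distinguishing the two
reasons for which $(y,z)$ could have been rejected and extending a path to a cycle in one
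of the cases. Third, the runs with and without $x$ make the same decision on every edge
that avoids $x$, which is an implicit induction along the edge order.

\subsection*{Our contribution}

We prove all three results under their original assumptions. We keep the first step and
replace the other two by one inequality. If the $i$-th edge gets weight $2^{-i}$, the
River diagram $T$ is the unique heaviest forest. Contracting its edge $(y,x)$ shows that
$T$ weighs no more than $T_{-x}\cup\{(y,x)\}$, where $T_{-x}$ is the diagram without $x$.
So these two forests are equal. This needs no case analysis of rejected edges and no
step-by-step comparison of two runs.

The identity $T=T_{-x}\cup\{(y,x)\}$ and the use of the first edge into $x$ are due to
D\"oring et al.~\cite{river}. That a greedy algorithm finds the lexicographically best
feasible set is folklore in combinatorial optimization (cf.~\cite{edmonds}), and it is a
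familiar way to view Ranked Pairs. Contraction is a standard tool for optimal spanning
trees. What we add is the observation that these two tools give the theorem directly.
No outside result is used in the proofs.

Section~\ref{sec:prelims} fixes notation, Section~\ref{sec:river} proves the inequality,
and Section~\ref{sec:axioms} derives the independence properties. The appendix contains
two examples about tiebreakers, which the proofs do not need.

\section{Preliminaries}\label{sec:prelims}

A \emph{profile} $\Pref$ consists of the strict rankings of $n\ge1$ voters over a finite
set $A$ of alternatives. Deleting $x$ from every ranking gives the profile $\Pref_{-x}$.
The \emph{margin} $m(a,b)$ is the number of voters who prefer $a$ to $b$ minus the number
who prefer $b$ to $a$. The \emph{margin graph} has the edge set
\[
E=\{(a,b)\in A\times A : a\ne b,\ m(a,b)\ge0\}.
\]
The edges of $\Pref_{-x}$ are the edges of $\Pref$ that avoid $x$, with the same margins.

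\subsection{Dominated Alternatives}

Let $x$ and $y$ be distinct alternatives. Then $y$ \emph{Pareto-dominates} $x$ if
$m(y,x)=n$. Following~\cite{river}, $y$ \emph{quasi-Pareto-dominates} $x$ if $m(y,x)>0$ and
\begin{equation}\label{eq:quasi}
m(y,z)\ge m(x,z)\quad\text{and}\quad m(y,x)\ge|m(x,z)|
\qquad\text{for all } z\in A\setminus\{x,y\}.
\end{equation}
Pareto domination is a special case: every voter who prefers $x$ to $z$ then also prefers
$y$ to $z$, and no margin exceeds $n$.

\subsection{Tiebreaking}\label{sec:ties}

A \emph{tiebreaker} for $\Pref$ is a linear order $\tau$ of $E$ along which the margins
do not increase. A \emph{tiebreaker function} chooses a tiebreaker for each profile. It
is \emph{consistent} if its choice for $\Pref_{-x}$ is always the restriction of its
choice for $\Pref$. The theorems of~\cite{river} involve the following conditions on
$\tau$ at an alternative $x$.
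\begin{itemize}
\item[(Pa)] If $y$ Pareto-dominates $x$, then every edge $(x,z)$ is preceded by $(y,z)$.
\item[(Q1)] Among edges into $x$ of equal margin, those whose source
quasi-Pareto-dominates $x$ come first.
\item[(Q2)] If $y$ quasi-Pareto-dominates $x$, then every edge $(x,z)$ is preceded by
both $(y,z)$ and $(y,x)$.
\end{itemize}
In (Pa) and (Q2), the pair $(y,z)$ is indeed an edge, by~\eqref{eq:quasi}.

\begin{definition}[\cite{river}]
A consistent tiebreaker function is \emph{Pareto-consistent} if its tiebreakers satisfy
(Pa) at every alternative. It is \emph{quasi-Pareto-consistent} if they also satisfy (Q1)
and (Q2) at every alternative.
\end{definition}

A profile is \emph{uniquely weighted} if no two edges have the same margin. Such profiles
need no separate treatment. They have only one tiebreaker, and it restricts to the only
tiebreaker for $\Pref_{-x}$. It satisfies (Q1) trivially, and (Pa) and (Q2)
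by~\eqref{eq:quasi}.

From now on, we fix a profile $\Pref$ with a tiebreaker $\tau$, and we equip $\Pref_{-x}$
with the restriction of $\tau$.

\section{The River Diagram as a Heaviest Forest}\label{sec:river}

We call a set of edges a \emph{forest} if it contains no directed cycle and at most one
edge into each alternative. Every subset of a forest is a forest.

\begin{definition}[\cite{heitzig,river}]
\emph{River} starts from the empty set, goes through $E$ in the order $\tau$, and adds an
edge whenever the result is a forest. The final forest is the \emph{River diagram}. The
winning set $\RV(\Pref)$ consists of the alternatives that have no incoming edge in
it.\footnote{There is exactly one such alternative, but we do not use this.}
\end{definition}

We write $T$ and $T_{-x}$ for the River diagrams of $\Pref$ and $\Pref_{-x}$. Give the
$i$-th edge of $\tau$ the \emph{weight} $2^{-i}$, and let $w(F)$ be the total weight of
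an edge set $F$. Each edge then outweighs all later edges together. We keep the same
weights for $\Pref_{-x}$, where this property still holds.

\begin{lemma}\label{lem:heaviest}
$T$ is the unique heaviest forest, and $T_{-x}$ is the unique heaviest forest avoiding $x$.
\end{lemma}

\begin{proof}
Let $F\ne T$ be a forest, and let $f$ be the first edge that lies in exactly one of $F$
and $T$. If $f$ were in $F$, then $f$ and the earlier edges of $T$ would form a subset of
$F$, and River would have added $f$. So $f\in T$, and $w(T)>w(F)$ because $f$ outweighs
all later edges together. The same argument applies to $\Pref_{-x}$.
\end{proof}

The next proposition is the core of the proof.

\begin{proposition}\label{prop:contract}
Suppose that $e=(y,x)$ lies in $T$ and that every edge $(x,z)$ with $z\neq y$ is preceded
by an edge $(y,z)$. Then $T=T_{-x}\cup\{e\}$, and hence $\RV(\Pref)=\RV(\Pref_{-x})$.
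\end{proposition}

\begin{proof}
Contract $e$ in $T$, that is, delete $e$ and replace each edge $(x,z)\in T$ by the
heavier edge $(y,z)$. This attaches each child of $x$ to its grandparent, so the result
is a forest $F$ avoiding $x$. By Lemma~\ref{lem:heaviest},
\[
w(T)\;\le\;w(F)+w(e)\;\le\;w\bigl(T_{-x}\cup\{e\}\bigr).
\]
The set $T_{-x}\cup\{e\}$ is a forest, since $e$ attaches $x$ as a new leaf. As $T$ is
the unique heaviest forest, the two coincide.
\end{proof}

\section{Axiomatic Properties}\label{sec:axioms}

For both independence properties, we apply Proposition~\ref{prop:contract} to the first
edge into the dominated alternative.

\subsection{Independence of Pareto-Dominated Alternatives}

\begin{definition}
A voting method satisfies \emph{IPDA} if its winning sets for $\Pref$ and $\Pref_{-x}$
agree whenever $x$ is Pareto-dominated in $\Pref$.
\end{definition}

\begin{theorem}\label{thm:ipda}
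If $x$ is Pareto-dominated and $\tau$ satisfies \textup{(Pa)} at $x$, then
$\RV(\Pref)=\RV(\Pref_{-x})$. In particular, IPDA holds for River on uniquely weighted
profiles, and on all profiles under any Pareto-consistent tiebreaker function.
\end{theorem}

\begin{proof}
Let $e=(y,x)$ be the first edge into $x$. Since $x$ is Pareto-dominated, $e$ and all
earlier edges have margin $n$. These edges agree with the first voter's ranking, so they
contain no cycle, and River adds $e$. As $y$ Pareto-dominates $x$,
Proposition~\ref{prop:contract} applies by (Pa).
\end{proof}

\subsection{Independence of Quasi-Pareto-Dominated Alternatives}

\begin{definition}
A voting method satisfies \emph{IQDA} if its winning sets for $\Pref$ and $\Pref_{-x}$
agree whenever $x$ is quasi-Pareto-dominated in $\Pref$.
\end{definition}

\begin{theorem}\label{thm:iqda}
If $x$ is quasi-Pareto-dominated and $\tau$ satisfies \textup{(Q1)} and \textup{(Q2)} at
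$x$, then $\RV(\Pref)=\RV(\Pref_{-x})$. In particular, IQDA holds for River on uniquely
weighted profiles, and under any quasi-Pareto-consistent tiebreaker function.
\end{theorem}

\begin{proof}
Let $e=(y,x)$ be the first edge into $x$. By~\eqref{eq:quasi}, the alternatives that
quasi-Pareto-dominate $x$ attain the largest margin over $x$, so $y$ is one of them by
(Q1). By (Q2), $e$ also precedes every edge out of $x$. Thus $x$ is still isolated when
$e$ is considered, and River adds $e$. Proposition~\ref{prop:contract} applies by (Q2).
\end{proof}

\section{Discussion}

The original proof is already elementary, and the gain here is in the number of things to
check. Two facts that are established separately in~\cite{river}, namely that $x$ is a
leaf and that the rest of the diagram is unchanged, now follow together from one
inequality. The only price is Lemma~\ref{lem:heaviest}, which uses nothing about forests
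except that they are closed under taking subsets.

The proof also locates the difference between River and Ranked Pairs.
Lemma~\ref{lem:heaviest} holds for Ranked Pairs as well, with acyclic sets in place of
forests. It is the contraction that fails. An acyclic set may contain further edges into
$x$, or both $(x,z)$ and $(y,z)$, so removing $x$ can cost more weight than $w(e)$.

Finally, Theorems~\ref{thm:ipda} and~\ref{thm:iqda} constrain the tiebreaker only at one
alternative of one profile. This matters for IQDA. At any given alternative, (Q1) and
(Q2) can be met, whereas no consistent tiebreaker function meets them on all profiles at
once (Example~\ref{ex:global}).

\appendix
\section{Examples Concerning Tiebreakers}

In~\cite{river}, IPDA for general profiles is obtained by dropping the prefix ``quasi-''
from the proof of IQDA. The first example shows why our proof of Theorem~\ref{thm:ipda}
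gives its own reason for the addition of $e$.

\begin{example}
Take a single voter with the ranking $y\succ x\succ z$, and the tiebreaker
$(y,z),(x,z),(y,x)$. It satisfies (Pa) at every alternative, yet an edge out of $x$
precedes the first edge into $x$. So (Pa), unlike (Q2), does not make $e$ the first edge
incident to $x$.
\end{example}

The second example shows why we state Theorem~\ref{thm:iqda} for a single tiebreaker.

\begin{example}\label{ex:global}
For any profile and any alternative $x$, some tiebreaker satisfies (Q1) and (Q2) at $x$.
Within each group of tied edges, put first the edges into $x$ from alternatives that
quasi-Pareto-dominate it, and put last the edges out of $x$. Then (Q1) holds by
construction and (Q2) by~\eqref{eq:quasi}.

However, no consistent tiebreaker function satisfies (Q1) everywhere. Let
$A=\{x,y,y',a,b\}$, and let $\Pref$ have the margins
\[
m(y,x)=m(y',x)=m(a,y')=m(b,y)=2,
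\]
with all other pairs tied. McGarvey's construction~\cite{mcgarvey} realizes these margins
with eight voters: for each of the four pairs $(u,v)$, take the rankings
$u\succ v\succ c_1\succ c_2\succ c_3$ and $c_3\succ c_2\succ c_1\succ u\succ v$, where
$c_1,c_2,c_3$ are the remaining alternatives. In $\Pref_{-b}$, the alternative $y$
quasi-Pareto-dominates $x$, but $y'$ does not, because $m(y',a)<m(x,a)$. Hence (Q1) puts
$(y,x)$ before $(y',x)$ in $\Pref_{-b}$. By symmetry, it puts $(y',x)$ before $(y,x)$ in
$\Pref_{-a}$. These two orders cannot both be restrictions of one tiebreaker for $\Pref$.
\end{example}

\end{document}
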